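\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\SNR{\mathsf{SNR}}
\def\E{\mathbf{E}}
\def\C{\mathbb{C}}
\def\F{\mathcal{F}}
\def\Real{\mathop{\mathrm{Re}}}
\def\Perr{p_{\rm err}}
\def\Nerr{N_{\rm err}}

\begin{document}

\title{On--Off Random Access with Sequential Linear Detection:\\ A Converse for Arbitrary Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ users sends its one codeword with probability $\lambda$, and a receiver with $m$ complex degrees of freedom must name the senders. Fletcher, Rangan and Goyal gave a sufficient number of measurements for a one-pass detector, sequential orthogonal matching pursuit (SeqOMP), with Gaussian codewords and power shaping. We ask how much can be gained by optimizing the codebook, the powers and the filters together. The receiver is any detector that tests each user once by thresholding a linear statistic chosen from its earlier decisions. The channel phases are unknown and uniform, $k=\lambda n$ is at least a fixed power of $n$, and the signal-to-noise ratio (SNR) is at most polynomial in $n$.

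When $\lambda\log n\to0$, we show that vanishing error probability requires $m\ge(1-o(1))\,k/(1-(1+\SNR)^{-1/\ell})$ with $\ell=4\log k$. If also $k=n^{1-o(1)}$, the SeqOMP filters attain this bound with Gaussian codewords and a suitable power profile. For preset thresholds and a union-bound error criterion, the same formula with $\ell=(\sqrt{\log n}+\sqrt{\log k})^2$ is exact without the condition $k=n^{1-o(1)}$. When instead $\lambda\log n\to\infty$, the bound fails by an unbounded factor: a detector in the same class succeeds with $(1+\delta)k$ measurements at an SNR of $n^{o(1)}$, and at polylogarithmic SNR if $\lambda$ is fixed.
\end{abstract}

\section{Introduction}

In an \emph{on--off random access channel}, each of $n$ users owns one codeword of length $m$. A user sends it with probability $\lambda$ and is otherwise silent, so $k=\lambda n$ users are active on average. The receiver has to identify them without knowing their channel phases.

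Fletcher, Rangan and Goyal \cite{FRG09} treated this task as sparsity pattern recovery. Their detector, sequential orthogonal matching pursuit (SeqOMP), visits every user once and correlates its codeword with the received signal after projecting out the users already found. With Gaussian codewords and exponentially decreasing powers, and under a technical condition on the powers, they proved that about
\begin{equation}\label{eq:frg}
 m=\frac{kL}{\log(1+\SNR)}+k,\qquad L=\left(\sqrt{\log n}+\sqrt{\log k}\right)^2,
\end{equation}
measurements suffice.\footnote{The definition of $L$ in \cite{FRG09} has $n(1-\lambda)$ in place of $n$. The two agree to first order when $\lambda$ is bounded away from one. All logarithms are natural.}

The result fixes three things that a designer could change: the codebook, the power profile and the filters. The codewords could be sparse, algebraic or tapered in time, and the filters could be decorrelating or minimum mean-squared error (MMSE) filters. There seems to be a good deal to gain, since (\ref{eq:frg}) spends at least $L$ nats of channel capacity on each active user, who conveys only about $\log(n/k)$ nats. This paper bounds what all such changes together can achieve. Define
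\begin{equation}\label{eq:M}
 M(\ell)=\frac{k}{1-(1+\SNR)^{-1/\ell}}.
\end{equation}
For one-pass linear detectors with decision feedback, with $k$ at least a power of $n$ and $\SNR$ at most a power of $n$, our findings are as follows.

\begin{itemize}
\item \emph{A converse for every codebook:} If $\lambda\log n\to0$, reliable detection requires $m\ge(1-o(1))M(4\log k)$. Nothing is assumed about the coherence, norms or distribution of the codewords. If the thresholds are preset and the per-user error probabilities under correct feedback must have a vanishing sum, the bound rises to $M(L)$.

\item \emph{Optimality of the SeqOMP filters:} Gaussian codewords and the SeqOMP filters attain $M(L)$ once the exponential profile is replaced by a polynomial one. So the second converse is always tight, and the first is tight when $k=n^{1-o(1)}$. In these cases (\ref{eq:frg}) is optimal to first order when $\SNR=n^{o(1)}$, and otherwise it is within a factor $1.3$ of optimal.

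\item \emph{A change of behavior at $\lambda\approx1/\log n$:} If $\lambda\log n\to\infty$, a detector that also nulls some untested users needs only $(1+\delta)k$ measurements at $\SNR=n^{o(1)}$. For fixed $\lambda$ a polylogarithmic SNR is enough, whereas (\ref{eq:frg}) needs a polynomial SNR to give $m=O(k)$.
\end{itemize}

The converse is the main contribution. The closest earlier converses that we know come from signature design for CDMA. Viswanath, Anantharam and Tse \cite{VAT99} characterized the feasible signal-to-interference-and-noise ratios (SINRs) of linear receivers, and Guess \cite{Guess03} did so for decision-feedback receivers. Those results take the SINR as the goal. We start from the probability that any user is detected wrongly, and we must also account for the cost of cancelling users whose phases are unknown.

Section~\ref{sec:model} defines the channel and the detectors, and Section~\ref{sec:current} reviews earlier results. The theorems are stated and discussed in Section~\ref{sec:main}. Section~\ref{sec:mac} compares them with multiple access capacity, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

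\section{Channel and Receiver Model}\label{sec:model}

\subsection{Problem Formulation}

The received vector is
\begin{equation}
 y=\sum_{j=1}^n a_jx_j+w=Ax+w\in\C^m,\qquad x_j=b_j\xi_j .
\end{equation}
The activities $b_j$ are Bernoulli$(\lambda)$, the phases $\xi_j$ are uniform on the unit circle, and $w\sim\mathcal{CN}(0,I_m)$. All are independent. A converse for uniform phases also applies to any detector that must work for every choice of phases.

The received powers are absorbed into the codewords. The codebook $A$ is known to the receiver. It may be deterministic, or random and independent of $(x,w)$. Its only constraint is
\begin{equation}\label{eq:snr}
 \lambda\sum_{j=1}^n\E\|a_j\|^2\le m\,\SNR .
\end{equation}
The \emph{Gaussian codebook with power profile $\{p_j\}$} has independent columns $a_j\sim\mathcal{CN}(0,p_jI_m)$. Up to scaling, this is the model of \cite{FRG09}.

All parameters may vary with $n$. Throughout, we assume $\SNR>0$ and
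\begin{equation}\label{eq:standing}
 k=\lambda n\ge n^{c_0}\quad\text{for a fixed }c_0>0 .
\end{equation}
A prime denotes conjugate transpose.

\subsection{Sequential Linear Detectors}

\begin{definition}
A \emph{sequential linear detector} visits each user once. On visiting user $j$ it decides
\[
 \hat b_j=\mathbf 1\{|f_j'y|>\tau_j\}.
\]
The choice of the next user $j$ and its filter $f_j\in\C^m$ are arbitrary functions of the codebook and the earlier decisions. The threshold $\tau_j$ may depend on these and also on $y$, provided that it is unchanged when a multiple of $a_j$ is added to $y$. The thresholds are \emph{preset} if they depend only on the codebook and the earlier decisions.
\end{definition}

SeqOMP is such a detector. Let $P_j$ project out the codewords accepted before $j$, and put
\begin{equation}\label{eq:somp}
 f_j=P_ja_j/\|P_ja_j\| .
\end{equation}
SeqOMP accepts $j$ when $|f_j'y|^2>\mu\|P_jy\|^2$ for a given $\mu\in(0,1)$. This is the same as
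\[
 |f_j'y|^2>\frac{\mu}{1-\mu}\,\|(P_j-f_jf_j')y\|^2,
\]
and $(P_j-f_jf_j')a_j=0$.

The class also contains decorrelating and MMSE detectors, and cancellers that subtract linear estimates of the accepted users' signals. It does not contain standard OMP, lasso, or methods that return to a user a second time.

\subsection{Error Criteria}

Let $E_j$ be the event that the decision on user $j$ is wrong when the detector is fed the true activities in place of its earlier decisions. The real and the correctly fed detector agree up to the first error. Hence the probability of misidentifying the active set is
\[
 \Perr=\Pr\Big(\bigcup_jE_j\Big).
\]
This is the criterion of \cite{FRG09}. We also use the union bound
\[
 \Nerr=\sum_j\Pr(E_j)\ \ge\ \Perr ,
\]
which is the expected number of errors under correct feedback.

\section{Performance with Current Methods}\label{sec:current}

Table~\ref{tab} places our results next to (\ref{eq:frg}).

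\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
Regime & Statement & Condition\\ \hline\hline
As in \cite{FRG09} & Sufficient for SeqOMP & $m>kL/\log(1+\SNR)+k$\\ \hline
Any $\lambda$ & Sufficient for $\Nerr\to0$ (Theorem~\ref{thm:ach}) & $m>M(L)$\\ \hline
$\lambda\log n\to0$ & Necessary for $\Perr\to0$ (Theorem~\ref{thm:conv}a) & $m>M(4\log k)$\\ \hline
$\lambda\log n\to0$ & Necessary for $\Nerr\to0$, preset thresholds (Theorem~\ref{thm:conv}b) & $m>M(L)$\\ \hline
$\lambda\log n\to\infty$ & Sufficient for $\Nerr\to0$ (Theorem~\ref{thm:dense}a) & $m>k$, at a suitable $\SNR=n^{o(1)}$\\ \hline
\end{tabular}
\caption{Leading terms for sequential linear detection with $k\ge n^{c_0}$ and at most polynomial SNR. The necessary conditions hold for all codebooks.}
\label{tab}
\end{table}

\subsection{Sufficient Conditions}

The analysis behind (\ref{eq:frg}) is developed further in \cite{FRG12}. For designed codebooks, coherence conditions give guarantees for one-step thresholding \cite{BCJ10}, for lasso in asynchronous random access \cite{ABDC12}, and for decorrelating and decision-feedback detectors \cite{XEG13}. Thresholding of randomly supported signals has recently been studied as a model of superposition in neural networks \cite{IJKM26,Li26}.

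Receivers outside our class can reach Shannon limits in related models. Chen, Chen and Guo \cite{CCG17} found the cost of user identification with joint decoding and known gains. Joseph and Barron \cite{JB14} approached capacity with exponential power allocation and repeated thresholding, leaving a small fraction of errors to an outer code.

\subsection{Necessary Conditions for Arbitrary Codebooks}

Garg, Kleinberg and Peng \cite{GKP26} proved a lower bound nearly quadratic in $k$ for linear detection with any codebook. It concerns detectors without feedback that must be correct on every support.

For decision feedback, the classical tool is the identity of Varanasi and Guess \cite{VG97}, which writes the sum capacity as a sum of terms $\log(1+\mathrm{SINR})$. Three obstacles separate it from a converse for $\Perr$.

First, the interference need not be close to Gaussian, so a low SINR does not by itself give a large error probability. Second, the errors of different users may be strongly dependent. A designer could try to make them all occur on one rare event. Third, the identity assumes that a detected user is subtracted at no cost. With unknown phases, cancellation uses up degrees of freedom, and at high SNR this changes the leading term.

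\section{Limits of Sequential Linear Detection}\label{sec:main}

\subsection{A Converse for All Codebooks}

\begin{theorem}\label{thm:conv}
Assume (\ref{eq:standing}), $\lambda\log n\to0$, and $\SNR\le n^{C_0}$ for a fixed $C_0$. Take any sequence of codebooks satisfying (\ref{eq:snr}) and any sequence of sequential linear detectors.
\begin{itemize}
\item[(a)] If $\Perr\to0$, then $m\ge(1-o(1))\,M(4\log k)$.
\item[(b)] If the thresholds are preset and $\Nerr\to0$, then $m\ge(1-o(1))\,M(L)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:outline}--\ref{app:dim}.
\end{IEEEproof}

When $\log(1+\SNR)=o(\ell)$, we have $M(\ell)\sim k\ell/\log(1+\SNR)$. At polynomial SNR, $M(\ell)$ exceeds this value by a constant factor. The excess is the price of cancelling users with unknown phases.

\subsection{Optimal Power Shaping}

Write $M=M(L)$ and define the profile
\begin{equation}\label{eq:profile}
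 \hat\sigma_j^2=\left(\frac{M-\lambda j}{M-k}\right)^{L}\quad(0\le j\le n),\qquad
 p_j=\frac{\hat\sigma_{j-1}^2-\hat\sigma_j^2}{\lambda}.
\end{equation}
Since $\hat\sigma_0^2=1+\SNR$ and $\hat\sigma_n^2=1$, it meets (\ref{eq:snr}) with equality.

\begin{theorem}\label{thm:ach}
Assume (\ref{eq:standing}), $\SNR\le n^{C_0}$, and $m\ge(1+\delta)M(L)$, for fixed $C_0$ and $\delta>0$. Use the Gaussian codebook with profile (\ref{eq:profile}), the order $1,\ldots,n$, and the SeqOMP filters (\ref{eq:somp}). Then there are preset thresholds for which $\Nerr\to0$, and hence $\Perr\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

This is a refinement of the argument in \cite{FRG09}. That argument allows every user $m-k$ dimensions. User $j$ in fact has about $m-\lambda j$, and (\ref{eq:profile}) takes advantage of this.

With $\gamma=\log(1+\SNR)/L$, the ratio of (\ref{eq:frg}) to $M(L)$ is $(1+1/\gamma)(1-e^{-\gamma})$. It tends to one as $\gamma\to0$ and is always below $1.3$.

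\subsection{Performance at High SNR}

Suppose that $\lambda\log n\to0$ and $k=n^{1-o(1)}$. Then $L\sim4\log k$, so Theorems~\ref{thm:conv}(a) and~\ref{thm:ach} give the exact first-order threshold for $\Perr\to0$.

At $\SNR=\Theta(k)$, formula (\ref{eq:frg}) gives $5k$ measurements. The optimum over all codebooks and all sequential linear detectors is
\[
 \frac{k}{1-e^{-1/4}}\approx4.52\,k .
\]
More generally, the SNR needed for $m=\rho k$ with fixed $\rho>1$ is $n^{4\log(\rho/(\rho-1))+o(1)}$. Two measurements per active user cost about $n^{2.77}$, however the codewords are designed.

\subsection{Dense Activity}

The hypothesis $\lambda\log n\to0$ cannot be dropped.

\begin{theorem}\label{thm:dense}
Assume $\lambda\log n\to\infty$.
\begin{itemize}
\item[(a)] Fix $\delta\in(0,1]$, and suppose that $m\ge(1+\delta)k$ and
\begin{equation}\label{eq:dense}
 \log(1+\SNR)\ge\frac{6\log(1+\lambda L)}{\delta\lambda}.
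\end{equation}
Then some Gaussian codebook and some sequential linear detector with preset thresholds achieve $\Nerr\to0$.
\item[(b)] If also $\lambda\to0$, then every sequence of codebooks and sequential linear detectors with $\Perr\to0$ satisfies $m\log(1+\SNR)\ge c_1n$ for large $n$. Here $c_1>0$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach} for (a) and Appendix~\ref{app:dim} for (b).
\end{IEEEproof}

The right side of (\ref{eq:dense}) is $o(\log n)$. At that SNR, both (\ref{eq:frg}) and $M(4\log k)$ exceed $(1+\delta)k$ by a factor tending to infinity. For fixed $\lambda$, where \cite{FRG09} obtains $5k$ measurements at $\SNR=\Theta(k)$, part (a) gives $(1+\delta)k$ measurements at $\SNR=(\log n)^{O(1)}$. For $\lambda\to0$ and $m=O(k)$, part (b) shows that (\ref{eq:dense}) is best possible up to a factor $O(\log\log n)$.

The detector in (a) is a blockwise form of decorrelating decision feedback \cite{DH93}. It nulls the next $\Theta(k)$ users whether or not they are active. Under an exponential profile with polynomial range, about $n/\log n$ users have power comparable to that of a given user. Nulling all of them becomes affordable when $n/\log n\ll k$, that is, when $\lambda\log n\to\infty$.

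\section{Relations to MAC Capacity}\label{sec:mac}

For $\lambda\to0$, the activity pattern carries $R\sim k\log(n/k)$ nats. The capacity of the multiple access channel (MAC) over $m$ degrees of freedom is $\mathcal C=m\log(1+\SNR)$.

Assume the hypotheses of Theorem~\ref{thm:conv}, and let $k=n^{\theta+o(1)}$ with $0<\theta\le1$. Since $M(\ell)\ge k\ell/\log(1+\SNR)$, any sequential linear detector with $\Perr\to0$ has
\[
 \limsup \frac{R}{\mathcal C}\le\frac{1-\theta}{4\theta}.
\]
Thus for $\theta>1/5$, no codebook lets one pass of linear cancellation reach capacity. In the classical MAC, by contrast, successive cancellation loses nothing \cite{VG97}.

With preset thresholds and the criterion $\Nerr\to0$, the largest limiting value of $R/\mathcal C$ is $(1-\sqrt\theta)/(1+\sqrt\theta)$. Theorem~\ref{thm:ach} approaches it whenever $\SNR=n^{o(1)}$.

\section{Conclusions}\label{sec:concl}

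For $\lambda\log n\to0$ and at most polynomial SNR, we have bounded the performance of every codebook under sequential linear detection. Where the bounds meet, Gaussian codewords and the SeqOMP filters are optimal to first order. A further first-order gain must then come from a receiver outside the class. For $\lambda\log n\to\infty$, better filters and powers already give an unbounded gain over (\ref{eq:frg}).

Two questions are left open. Under the criterion $\Perr\to0$ with $k=n^\theta$ and $\theta<1$, our upper and lower bounds differ by a factor of up to $(1+\sqrt\theta)^2/(4\theta)$. This is below $1.46$ for $\theta\ge1/2$. We also have no exact threshold when $\lambda\log n$ is bounded away from zero.

\appendix
\section*{Proofs of the Theorems}

\subsection{Proof Outline}\label{app:outline}

The converse has two halves. The first shows that almost every user has an SINR of nearly $\ell$ or more, where $\ell=4\log k$ or $\ell=L$. For a user with a lower SINR, we change the law of the interference so that any filter errs with constant probability. We then show that the changes of law for different users are almost independent, so the errors cannot be confined to a rare event. The second half converts the SINR condition into a bound on $m$ by counting dimensions at each power level.

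Several tools are borrowed. The change of law is Cram\'er's exponential tilting \cite{DZ98}. Truncated second moments of averaged likelihood ratios are standard in sparse detection \cite{IS03}. The potential in Lemma~\ref{lem:bessel} resembles those used for online least squares \cite{AW01}, and (\ref{eq:chain}) adapts the identity of \cite{VG97}.

Fix $\epsilon\in(0,1/10]$. Put $K=\max\{16/\epsilon^2,\eta_0^{-2}\}$, where $\eta_0$ is the absolute constant of Lemma~\ref{lem:one}. Let $\ell\to\infty$, set
\[
 \kappa=\frac1{K\ell},
\]
and suppose that $\lambda\le\kappa$. We treat two cases together:
\begin{itemize}
\item[(A)] $\Perr\to0$ and $\ell\le4\log k$;
\item[(B)] the thresholds are preset, $\Nerr\to0$ and $\ell=L$.
\end{itemize}
Positive constants $c,C$ may change from line to line and may depend on the fixed parameters, such as $\epsilon$ and $c_0$. We always take $n$ large, and the detector is always fed the true activities.

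\emph{Reduction.} We may assume that the codebook is deterministic and, in case (A), that $\lambda=\kappa$.

In case (A), generate the activities in two stages. Retain each user with probability $\lambda/\kappa$, and make each retained user active with probability $\kappa$. Now condition on the codebook and the retained set. By Markov's inequality, with probability at least $\epsilon/(1+\epsilon)$,
\[
 \kappa\sum_{j\ \rm retained}\|a_j\|^2\le(1+\epsilon)m\,\SNR .
\]
With probability tending to one, $(1+o(1))k/\kappa$ users are retained and the conditional error probability is at most $\sqrt{\Perr}$. Fix an outcome with all three properties. Delete the other users, feeding the detector zeros for them, and let $n$ denote the number that remain. In case (B), argue in the same way with $\Nerr$, conditioning only on the codebook.

The reduction multiplies $k$ by $1+o(1)$ and $\SNR$ by $1+\epsilon$. Both $\log(1+S)$ and $1-(1+S)^{-1/\ell}$ are concave in $S$ and vanish at zero. So our bounds on $m$ lose at most a factor $1+\epsilon+o(1)$. In case (A) we still have $e^{\ell/4}\le2k$.

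\subsection{Exposure Process and Errors at One User}

We expose the activities, but not the phases, one at a time at times $t=1,\ldots,n$. Let $j$ be the first unexposed user that the detector visits. Both $j$ and $f_j$ are determined by the exposed activities. Expose $b_j$.

If some unexposed user $l$ has $|f_j'a_l|\ge|f_j'a_j|$, call the current time \emph{irregular}, and use the next time to expose the smallest such $l$, the \emph{partner} of $j$. Otherwise call the current time \emph{regular}. Then repeat. Times spent on partners are neither regular nor irregular.

Let $j(t)$ be the user exposed at time $t$. The letters $r,t$ always denote times, and $a_t,b_t,f_t,\ldots$ abbreviate $a_{j(t)},b_{j(t)},f_{j(t)},\ldots$. We use the following notation:
\begin{itemize}
\item $\F_t$ is the $\sigma$-field of the activities exposed before time $t$;
\item $S_t$ is the set of active users exposed before time $t$;
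\item $U_t$ is the set of users still unexposed after time $t$.
\end{itemize}
Then $j(t)$, $S_t$ and $U_t$ are $\F_t$-measurable. Given $\F_t$, the remaining activities, all the phases and the noise keep their original product law.

For $\sigma\ge1$ define
\begin{equation}\label{eq:Sigma}
 \Sigma_t(\sigma)=\sigma I+\kappa\sum_{i\in S_t}a_ia_i'+\lambda\sum_{l\in U_t}a_la_l',
 \qquad s_t(\sigma)=a_t'\Sigma_t(\sigma)^{-1}a_t .
\end{equation}
We omit the argument when $\sigma=1$. The quantity $s_t$ is an SINR in which earlier active users count with the small weight $\kappa$. Let $\Gamma_0(\sigma)=\sigma I+\lambda AA'$ and $\Gamma_t(\sigma)=\Sigma_t(\sigma)+\kappa b_ta_ta_t'$. Then
\begin{equation}\label{eq:Gamma}
 \Gamma_{t-1}(\sigma)=\Sigma_t(\sigma)+\lambda a_ta_t' .
\end{equation}

Whenever $f_j'a_j\ne0$, rescale $f_j$ and $\tau_j$ so that $f_j'a_j=1$. Call a time $t<n$ \emph{weak} if it is regular and $s_t\le(1-\epsilon)^6\ell$. Whether $t$ is weak is determined by $\F_t$. At a weak time, $f_t'a_t=1$ and $|f_t'a_l|<1$ for all $l\in U_t$.

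The interference seen by user $j$ is $z_j=f_j'(y-a_jx_j)$. None of $f_j,\tau_j,z_j$ depends on $x_j$. Condition on all variables other than $x_j$, and let $e_0$ and $e_1$ be the probabilities of $E_j$ given $b_j=0$ and $b_j=1$.

\begin{lemma}\label{lem:err}
If $f_j'a_j=0$, then $e_0+e_1=1$. If $f_j'a_j=1$, $\beta\in(0,1]$, $|z_j|\ge(1+\epsilon)\beta$ and $\max\{\tau_j,|z_j|\}\ge1-\beta$, then $e_0+e_1\ge\epsilon\beta/\pi$.
\end{lemma}
\begin{IEEEproof}
In the first case the decision does not depend on $x_j$. In the second, $e_0=1$ if $|z_j|>\tau_j$. Otherwise $\tau_j\ge\max\{|z_j|,1-\beta\}$. The phase $\xi_0=-z_j/|z_j|$ then gives
\[
 |\xi_0+z_j|=\big|1-|z_j|\big|\le\tau_j-\epsilon\beta .
\]
So every phase within angle $\epsilon\beta$ of $\xi_0$ causes a missed detection.
\end{IEEEproof}

For $\beta=1/2$ the last hypothesis follows from $|z_j|\ge(1+\epsilon)/2$, whatever the threshold.

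\subsection{Tilted Distributions}

\begin{lemma}\label{lem:one}
There are absolute constants $\eta_0,C_1>0$ with the following property. Let $x=b\xi$ be one user's symbol, and let $u\in\C$. If $\lambda\le\eta_0$ and $\lambda|u|\le\eta_0$, there is a probability density $h_u$, relative to the law of $x$, such that:
\begin{itemize}
\item[(i)] $\E[xh_u]=\lambda u$ and $\E[bh_u]=\lambda(1+q(u))\le1/4$, where $0\le q(u)\le C_1|u|^2$;
\item[(ii)] $\E[h_u\log h_u]\le(1+C_1\lambda)\lambda|u|^2$ and $\E[h_u\log^2h_u]\le C_1\lambda|u|^2$;
\item[(iii)] $h_u=1+2\Real(\bar ux)+R_u$, where $\E R_u^2\le C_1\lambda|u|^4$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $I_0,I_1$ be the modified Bessel functions. Choose $v$ with the argument of $u$ and with $I_1(2|v|)=|u|$. Put $q=I_0(2|v|)-1\ge|v|^2$, and
\[
 h_u(x)=e^{2\Real(\bar vx)}\ \text{ for }|x|=1,\qquad h_u(0)=1-\frac{\lambda q}{1-\lambda}.
\]
As $u\to0$, we have $v=u+O(|u|^3)$ and $q=O(|u|^2)$. As $|u|\to\infty$, we have $q\sim|u|$ and $e^{2|v|}=O(|u|\sqrt{\log|u|})$. By continuity, the following hold for all $u$ with an absolute constant $C$:
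\begin{gather*}
 q\le C\min\{|u|,|u|^2\},\qquad (1+q)|v|^2\le C|u|^2,\\
 \max_{|x|=1}\big|e^{2\Real(\bar vx)}-1-2\Real(\bar ux)\big|\le C|u|^2 .
\end{gather*}
For small $\eta_0$, the first bound gives $\lambda(1+q)\le1/4$, and so $h_u(0)\ge1/2$. The circle averages of $e^{2\Real(\bar v\xi)}$ and $\xi e^{2\Real(\bar v\xi)}$ are $1+q$ and $u$. Hence $h_u$ is a density and (i) holds.

Using $\log h_u(0)\le h_u(0)-1$,
\[
 \E[h_u\log h_u]\le\lambda(2|v||u|-q)+\frac{\lambda^2q^2}{1-\lambda}.
\]
Since $2|v||u|-q\le2|v||u|-|v|^2\le|u|^2$, the first part of (ii) follows. The second part follows from $\E[h_u\log^2h_u]\le4\lambda(1+q)|v|^2+C\lambda^2q^2$. Finally, $|R_u|\le C|u|^2$ on the circle and $|R_u(0)|\le2\lambda q$, which gives (iii).
\end{IEEEproof}

Part (ii) says that shifting the mean of an on--off symbol costs essentially no more than shifting a Gaussian of the same variance. It holds for large $u$ as well as small, which is why we need no incoherence assumption.

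Fix $\beta\in[\sqrt{c_0}/2,1]$ and put $\alpha=\beta/(1-\epsilon)^2\le2$. At a weak time $t$, define
\[
 g_t=\alpha\Sigma_t^{-1}a_t,\qquad u_{tl}=a_l'g_t\,\mathbf 1\{l\in U_t\},\qquad
 \vartheta_t=\big(g_t,(\sqrt\lambda\,u_{tl})_{l=1}^n\big)\in\C^{m+n}.
\]
By (\ref{eq:Sigma}),
\begin{equation}\label{eq:cost}
 \|\vartheta_t\|^2+\kappa\sum_{i\in S_t}|a_i'g_t|^2=\alpha^2s_t\le(1-\epsilon)^2\beta^2\ell\le\ell .
\end{equation}
In particular $\lambda|u_{tl}|\le\sqrt{\lambda\ell}\le K^{-1/2}\le\eta_0$, so Lemma~\ref{lem:one} applies. Given $\F_t$, let $Q_t$ be the law with density
\[
 \Lambda_t=e^{2\Real(g_t'w)-\|g_t\|^2}\prod_{l\in U_t}h_{u_{tl}}(x_l).
\]
It is a product law under which $w\sim\mathcal{CN}(g_t,I)$.

\begin{lemma}\label{lem:tilt}
At every weak time,
\[
 Q_t\Big(|z_t|\ge(1+\epsilon)\beta,\ \ \Lambda_t\le e^{(1-\epsilon)\beta^2\ell}\Big)\ge c .
\]
\end{lemma}
\begin{IEEEproof}
All probabilities here are under $Q_t$. By Lemma~\ref{lem:one}(ii) and (\ref{eq:cost}), $\log\Lambda_t$ has mean at most $(1+C_1\lambda)(1-\epsilon)^2\beta^2\ell$ and variance at most $C\ell$. By Chebyshev's inequality, the condition on $\Lambda_t$ fails with probability $O(1/\ell)$. It remains to bound the probability of the condition on $z_t$.

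Write $z_t=z^-+z^+$, where the two terms
\[
 z^-=\sum_{i\in S_t}f_t'a_i\xi_i,\qquad z^+=f_t'\Big(w+\sum_{l\in U_t}a_lx_l\Big)
\]
are independent. The term $z^-$ is symmetric, with variance $V=\sum_{i\in S_t}|f_t'a_i|^2$.

Suppose $V\ge4$. Since $\E|z^-|^4\le2V^2$, the Paley--Zygmund inequality gives $|z^-|^2\ge2$ with probability at least $1/8$. One of $|z^+\pm z^-|$ is at least $|z^-|$. Hence $|z_t|\ge\sqrt2\ge(1+\epsilon)\beta$ with probability at least $1/16$.

Suppose $V<4$. By Lemma~\ref{lem:one}(i), the mean of $z^+$ is
\[
 f_t'\Big(I+\lambda\sum_{l\in U_t}a_la_l'\Big)g_t=\alpha-\kappa\sum_{i\in S_t}(f_t'a_i)(a_i'g_t).
\]
By Cauchy--Schwarz and (\ref{eq:cost}), the last term has modulus at most $\alpha\sqrt{\kappa Vs_t}\le2\alpha/\sqrt K\le\epsilon\alpha/2$.

Let $X$ be $\Real z^+$ minus its mean, and let $W$ be its variance. If $W\le(\epsilon\alpha)^2/8$, Chebyshev's inequality gives $X\ge-\epsilon\alpha/2$ with probability at least $1/2$. Otherwise we use the regularity of $t$. It makes $X$ the sum of a Gaussian and independent centered terms bounded by $2$, so $\E X^4\le3W^2+4W$. For any centered $X$,
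\[
 \frac{(\E X^2)^3}{\E X^4}\le(\E|X|)^2\le4\,\E X^2\,\Pr(X\ge0),
\]
by H\"older and Cauchy--Schwarz. So $\Pr(X\ge0)\ge W/(12W+16)\ge c$.

Independently, $\Real z^-\ge0$ with probability at least $1/2$. Thus $\Real z_t\ge(1-\epsilon)\alpha\ge(1+\epsilon)\beta$ with probability at least $c$.
\end{IEEEproof}

The next lemma is a Bessel inequality for the vectors $\vartheta_t$, which holds even though they are chosen adaptively.

\begin{lemma}\label{lem:bessel}
Suppose $\lambda=\kappa$. Fix a time $r$ and condition on $\F_r$. Let $Q$ be a law with $Q(b_t=1\mid\F_t)\le1/4$ for all $t>r$. Then for every fixed $\phi\in\C^{m+n}$,
\[
 \E_Q\sum_{t>r,\ t\ \rm weak}|\vartheta_t'\phi|^2\le C\ell\,\|\phi\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Write $\phi=(\phi_0,(\phi_l)_{l=1}^n)$ with $\phi_0\in\C^m$, and put
\[
 y_t=\phi_0+\sqrt\lambda\sum_{l\in U_t}\phi_la_l,\qquad \Phi_t=y_t'\Gamma_t^{-1}y_t .
\]
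Here $y_t=B_t\phi$ for a matrix with $B_tB_t'=I+\lambda\sum_{l\in U_t}a_la_l'\preceq\Gamma_t$. Hence $0\le\Phi_t\le\|\phi\|^2$.

Let $d_t=a_t'\Sigma_t^{-1}y_t$ and $W_t=y_t'\Sigma_t^{-1}y_t$. Both are $\F_t$-measurable. We have $y_{t-1}=y_t+\sqrt\lambda\,\phi_{j(t)}a_t$. So (\ref{eq:Gamma}) and the Sherman--Morrison formula give
\begin{align*}
 \Phi_t&=W_t-\frac{\lambda b_t|d_t|^2}{1+\lambda s_t},\\
 \Phi_{t-1}&=W_t+\frac{2\sqrt\lambda\Real(\bar\phi_{j(t)}d_t)+\lambda s_t|\phi_{j(t)}|^2-\lambda|d_t|^2}{1+\lambda s_t}
 \le W_t+2|\phi_{j(t)}|^2-\frac{\lambda|d_t|^2}{2(1+\lambda s_t)} .
\end{align*}
Therefore
\[
 \Phi_t-\Phi_{t-1}\ge\Big(\frac12-b_t\Big)\frac{\lambda|d_t|^2}{1+\lambda s_t}-2|\phi_{j(t)}|^2 .
\]
Taking expectations and summing over $t>r$,
\[
 \E_Q\sum_{t>r}\frac{\lambda|d_t|^2}{1+\lambda s_t}\le12\|\phi\|^2 .
\]
At a weak time, $\lambda s_t\le1$ and $\vartheta_t'\phi=g_t'y_t=\alpha d_t$. Since $1/\lambda=K\ell$, the lemma follows.
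\end{IEEEproof}

\subsection{Missed Detections and False Alarms}

\begin{lemma}\label{lem:sinr}
In both cases (A) and (B), the expected number of times $t$ with $s_t\le(1-\epsilon)^6\ell$ is $o(n)$.
\end{lemma}
\begin{IEEEproof}
There are as many partners as irregular times. So it suffices to show that the expected numbers of irregular and of weak times are $o(n)$.

\emph{Case (B).} We show that $\Pr(E_t\mid\F_t)\ge1/n$ at every such time. Their expected number is then at most $n\Nerr=o(n)$. At these times $\tau_t$ is $\F_t$-measurable.

Let $t$ be irregular. There are three possibilities.
\begin{itemize}
\item If $f_t'a_t=0$, the error probability is at least $\lambda$.
\item If $f_t'a_t=1$ and $\tau_t<1$, suppose the partner is active. By symmetry of its phase, $|z_t|\ge1$ with probability at least $1/2$. So a false alarm has probability at least $\lambda(1-\lambda)/2$.
\item If $f_t'a_t=1$ and $\tau_t\ge1$, then $e_0=1$ unless $|z_t|\le\tau_t$. In that event the user is missed whenever its phase makes an angle of at least $2\pi/3$ with $z_t$, because then $|\xi_t+z_t|\le\max\{1,|z_t|\}$. So $e_0+e_1\ge1/3$.
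\end{itemize}
Each gives $\Pr(E_t\mid\F_t)\ge\lambda/4\ge1/n$.

Let $t$ be weak. Put $\beta_1=\sqrt{\log n/L}$ and $\beta_2=\sqrt{\log k/L}$, so that $\beta_1+\beta_2=1$. If $\tau_t\le\beta_1$, Lemma~\ref{lem:tilt} with $\beta=\beta_1$ shows that a false alarm has probability at least $cn^{-1+\epsilon}$. If $\tau_t>1-\beta_2$, Lemmas~\ref{lem:tilt} and~\ref{lem:err} with $\beta=\beta_2$ give an error probability of at least $c\lambda k^{-1+\epsilon}=ck^\epsilon/n$. Both bounds exceed $1/n$.

\emph{Case (A).} Now $\lambda=\kappa$, and we take $\beta=1/2$. Put
\[
 \psi_t=\frac{b_t}{\lambda}+\frac{1-b_t}{1-\lambda}.
\]
Averaging over $x_t$ alone, $\psi_t$ has mean $2$ and $\psi_t\mathbf 1_{E_t}$ has mean $e_0+e_1$.

For each of the two kinds of time we construct variables $Z_t\ge0$, equal to zero at all other times, such that
\begin{equation}\label{eq:two}
 \E[Z_t\mathbf 1_{E_t}\mid\F_t]\ge c\ \text{ at times of that kind},\qquad
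 \E\Big(\sum_tZ_t\Big)^2\le Cn^2 .
\end{equation}
Every $E_t$ lies in the event $\bigcup_jE_j$, of probability $\Perr$. So by Cauchy--Schwarz, the expected number of times of that kind is at most $Cn\sqrt{\Perr}=o(n)$.

\emph{Irregular times.} Take $Z_t=\psi_tb_{t+1}/\lambda$. Either $f_t'a_t=0$, or an active partner makes $|z_t|\ge1$ with probability at least $1/2$. Lemma~\ref{lem:err} gives the first part of (\ref{eq:two}). Also $\E[Z_t\mid\F_t]\le2$ and $Z_t\le\lambda^{-2}$, and $Z_t$ is known before the next irregular time. So the second moment is at most $4n^2+2n/\lambda^2$. This is $O(n^2)$ because $n\lambda^2=k/(K\ell)\to\infty$.

\emph{Weak times.} Put $\Lambda_*=e^{(1-\epsilon)\ell/4}$. Since $e^{\ell/4}\le2k$, we have $\ell^6\Lambda_*=o(k)$. Take
\[
 Z_t=\psi_t\Lambda_t\mathbf 1\{\Lambda_t\le\Lambda_*\}.
\]
Lemmas~\ref{lem:err} and~\ref{lem:tilt} give the first part of (\ref{eq:two}). Since $Z_t\le\Lambda_*/\lambda\le n$ and $\E Z_t\le2$, the diagonal terms of the second moment sum to at most $2n^2$.

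For the cross terms, fix $r$ and condition on $\F_r$, with $r$ weak. Let $Q$ be the product law with density $\psi_r\Lambda_r/2$. Then
\begin{equation}\label{eq:cross}
 \E\Big[Z_r\sum_{t>r}Z_t\ \Big|\ \F_r\Big]\le2\sum_{t>r}\E_QZ_t .
\end{equation}
It suffices to bound the right side by $Cn$.

Let $t>r$ be weak. Under $Q$ and given $\F_t$, the noise and the unexposed symbols are still independent, with their tilted laws. So $\psi_t$ and $\Lambda_t$ are conditionally independent. By Lemma~\ref{lem:one}(i), $\E_Q[\psi_t\mid\F_t]\le2+q(u_{r,j(t)})$. By Lemma~\ref{lem:one}(i) and (iii),
\[
 \E_Q[\Lambda_t\mid\F_t]=e^{2\Real(g_t'g_r)}\prod_{l\in U_t}
 \Big(1+2\lambda\Real(\bar u_{tl}u_{rl})+\E\big[(h_{u_{rl}}-1)R_{u_{tl}}\big]\Big),
\]
where the inner expectation is over one symbol. By (\ref{eq:cost}), $|u_{rl}|\le\sqrt{\ell/\lambda}=\sqrt K\ell$. So Lemma~\ref{lem:one}(iii) gives $\E(h_{u_{rl}}-1)^2\le C\ell^2\lambda|u_{rl}|^2$. Cauchy--Schwarz and $1+x\le e^x$ now yield $\E_Q[\Lambda_t\mid\F_t]\le e^{\Omega_t}$, with
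\[
 \Omega_t=2|\vartheta_t'\vartheta_r|+C\ell\sum_l\lambda|u_{rl}||u_{tl}|^2 .
\]

We next show that $\Omega_t$ is rarely large. Lemma~\ref{lem:bessel} applies to $Q$ by Lemma~\ref{lem:one}(i). We use it with $\phi=\vartheta_r$, and with $\phi$ the coordinate vector of user $l$. With sums over weak $t>r$, it gives
\[
 \E_Q\sum_t|\vartheta_t'\vartheta_r|^2\le C\ell^2,\qquad \E_Q\sum_t|u_{tl}|^2\le C\ell^2\quad\text{for each }l .
\]
By Cauchy--Schwarz and (\ref{eq:cost}),
\[
 \Big(\sum_l\lambda|u_{rl}||u_{tl}|^2\Big)^2\le\ell\sum_l\lambda|u_{rl}|^2|u_{tl}|^2 .
\]
Together with $\sum_l\lambda|u_{rl}|^2\le\ell$, these bounds give $\E_Q\sum_t\Omega_t^2\le C\ell^6$. So the $Q$-expected number of weak $t>r$ with $\Omega_t>1$ is at most $C\ell^6$.

Finally,
\[
 \E_Q[Z_t\mid\F_t]\le\big(2+q(u_{r,j(t)})\big)\min\{\Lambda_*,e^{\Omega_t}\},
\]
and $\sum_lq(u_{rl})\le C_1\ell/\lambda\le C\ell^2$. Hence
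\[
 \sum_{t>r}\E_QZ_t\le2en+C\ell^6\Lambda_*\le Cn .
\]
With (\ref{eq:cross}), this proves (\ref{eq:two}).
\end{IEEEproof}

\subsection{Counting Degrees of Freedom}\label{app:dim}

Let $A_S$ be the matrix of active codewords, so that $\Gamma_n(\sigma)=\sigma I+\kappa A_SA_S'$. By (\ref{eq:Gamma}),
\[
 \frac{\det\Gamma_{t-1}(\sigma)}{\det\Gamma_t(\sigma)}=\frac{1+\lambda s_t(\sigma)}{1+\kappa b_ts_t(\sigma)} .
\]
Since $b_t$ is independent of $\F_t$, it follows that
\begin{equation}\label{eq:chain}
 D(\sigma):=\E\log\frac{\det\Gamma_0(\sigma)}{\det\Gamma_n(\sigma)}=\sum_{t=1}^n\E\,\chi(s_t(\sigma)),
 \qquad \chi(s)=\log(1+\lambda s)-\lambda\log(1+\kappa s).
\end{equation}
The function $\chi$ vanishes at zero and increases on $[0,\infty)$. On $[0,\ell]$ its derivative is at least $\lambda(1-1/K-\kappa)\ge(1-\epsilon)\lambda$.

By concavity and (\ref{eq:snr}), $D(1)\le\log\det\Gamma_0(1)\le m\log(1+\SNR)$. Lemma~\ref{lem:sinr} therefore gives
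\begin{equation}\label{eq:low}
 m\log(1+\SNR)\ge(1-7\epsilon-o(1))\,k\ell .
\end{equation}
Taking case (A) with $\epsilon=1/10$ and $\ell=1/(K\lambda)$ proves Theorem~\ref{thm:dense}(b).

Inequality (\ref{eq:low}) discards $\det\Gamma_n$, which measures the space taken up by the active users. To recover this term, define for $v\ge0$
\[
 N(v)=\lambda\sum_{t=1}^n\Pr\big(s_t(e^v)>\epsilon\ell\big),\qquad
 \nu(v)=\#\{\text{eigenvalues of }A_SA_S'\text{ exceeding }e^v\}.
\]
Thus $N(v)$ is the expected number of active users that keep an SINR above $\epsilon\ell$ when the noise power is raised to $e^v$. The next lemma says that almost every one of them takes up its own dimension at that level.

\begin{lemma}\label{lem:rank}
For all $v\ge0$, $\ \E\,\nu(v)\ge N(v)-Ck/\log\ell$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma=e^v$ and $T=\{t:b_t=1,\ s_t(\sigma)>\epsilon\ell\}$. Then $\E|T|=N(v)\le k$. For $t\in T$ put $\tilde f_t=\Sigma_t(\sigma)^{-1}a_t/s_t(\sigma)$. Then $\tilde f_t'a_t=1$ and
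\begin{equation}\label{eq:three}
 \sigma\|\tilde f_t\|^2+\kappa\sum_{i\in S_t}|\tilde f_t'a_i|^2+\lambda\sum_{l\in U_t}|\tilde f_t'a_l|^2
 =\frac1{s_t(\sigma)}\le\frac1{\epsilon\ell}.
\end{equation}
Write the matrix $(\tilde f_t'a_r)_{t,r\in T}$ as $G+G_+$, where $G$ holds the entries with $r\le t$. The matrix $G$ is triangular with unit diagonal, so $\det G=1$. We use each term of (\ref{eq:three}) in turn.
\begin{itemize}
\item The second term gives $\|G\|_F^2\le(1+K/\epsilon)|T|$.
\item Given $\F_t$ and $b_t$, each user in $U_t$ is active with probability $\lambda$. So the third term gives $\E\|G_+\|_F^2\le k/(\epsilon\ell)$.
\item Let $\Pi$ project onto the eigenvectors of $A_SA_S'$ with eigenvalues exceeding $\sigma$. The first term gives $\sum_{r\in T}|\tilde f_t'(I-\Pi)a_r|^2\le\sigma\|\tilde f_t\|^2\le1/(\epsilon\ell)$.
\end{itemize}
Let $\Delta$ be the squared Frobenius distance from $G$ to $(\tilde f_t'\Pi a_r)_{t,r\in T}$, a matrix of rank at most $\nu(v)$. The last two bounds give $\E\Delta\le4k/(\epsilon\ell)$.

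Put $d=\max\{|T|-\nu(v),0\}$. By the Eckart--Young theorem, the $d$ smallest squared singular values of $G$ sum to at most $\Delta$. Apply $\log x\le\ell x-\log\ell$ to these, and $\log x\le x$ to the others. This gives
\[
 0=\log|\det G|^2\le\ell\Delta-d\log\ell+\|G\|_F^2 .
\]
Hence $\E d\le Ck/\log\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Use case (A) with $\ell=4\log k$ for part (a), and case (B) for part (b). The condition $\lambda\le\kappa$ holds because $\lambda\log n\to0$. The quantity $\gamma=\log(1+\SNR)/\ell$ is bounded. We show that, after the reduction,
\begin{equation}\label{eq:goal}
 \liminf\ (1-e^{-\gamma})\,m/k\ge1-8\epsilon .
\end{equation}
Undoing the reduction and letting $\epsilon\to0$ then proves the theorem.

Passing to subsequences, assume that $\gamma$ converges and that $m/k$ converges in $[0,\infty]$. If $\gamma\to0$, then (\ref{eq:goal}) follows from (\ref{eq:low}). If $\gamma$ has a positive limit and $m/k\to\infty$, it is immediate. So assume $m=O(k)$.

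Let $\ell_1=(1-8\epsilon)\ell$. We bound $D(1)-D(e^v)$ from both sides, uniformly for $0\le v\le\log(1+\SNR)$.

Since $s_t(e^v)\le s_t(1)$, every term $\chi(s_t(1))-\chi(s_t(e^v))$ is nonnegative. It is at least $\lambda\ell_1$ when $s_t(1)>(1-\epsilon)^6\ell$ and $s_t(e^v)\le\epsilon\ell$. By (\ref{eq:chain}) and Lemma~\ref{lem:sinr},
\begin{equation}\label{eq:lower}
 D(1)-D(e^v)\ge\ell_1\big(k-N(v)-o(k)\big).
\end{equation}

Let $\omega_1,\ldots,\omega_m$ be the eigenvalues of $A_SA_S'$. Since $\det\Gamma_0(e^v)\ge\det\Gamma_0(1)$,
\[
 D(1)-D(e^v)\le\E\sum_{i=1}^m\log\frac{e^v+\kappa\omega_i}{1+\kappa\omega_i}.
\]
Each ratio is at most $(2/\kappa)\max\{1,e^v/\max\{1,\omega_i\}\}$. Its logarithm is therefore at most $\log(2/\kappa)+\int_0^v\mathbf 1\{\omega_i\le e^u\}\,du$. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:upper}
 D(1)-D(e^v)\le m\log\frac2\kappa+\int_0^v\big(m-\E\,\nu(u)\big)\,du\le\int_0^v\big(m-N(u)\big)\,du+o(k\ell).
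\end{equation}

Put $H(v)=m-N(v)$. Together, (\ref{eq:lower}) and (\ref{eq:upper}) give
\[
 H(v)\le m-k+o(k)+\frac1{\ell_1}\int_0^vH(u)\,du .
\]
By Gr\"onwall's inequality, $H(v)\le(m-k+o(k))\,e^{v/\ell_1}$.

Now take $v=\log(1+\SNR)$. Since $s_t(e^v)\le e^{-v}\|a_t\|^2$, the power constraint gives $N(v)\le m/(\epsilon\ell)=o(k)$. So $H(v)=m-o(k)$, and
\[
 m\big(1-e^{-\gamma/(1-8\epsilon)}\big)\ge k-o(k).
\]
By concavity, $1-e^{-\gamma/(1-8\epsilon)}\le(1-e^{-\gamma})/(1-8\epsilon)$. This proves (\ref{eq:goal}).
\end{IEEEproof}

\subsection{Achievability with Gaussian Codebooks}\label{app:ach}

Both constructions use a Gaussian codebook and the order $1,\ldots,n$. For each $j$, fix a set $J_j\subseteq\{j+1,\ldots,n\}$. Let $P_j$ project out the codewords of $J_j$ and of the users accepted before $j$. Use the filter (\ref{eq:somp}), with $f_j=0$ if $P_j=0$. Let $m_j$ be the rank of $P_j$ under correct feedback, and put
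\[
 \hat\sigma_j^2=1+\lambda\sum_{l>j,\ l\notin J_j}p_l .
\]

\begin{lemma}\label{lem:gauss}
Suppose that for a fixed $\delta_1>0$ the following hold for every $j$:
\begin{itemize}
\item[(i)] $p_l\le C\hat\sigma_j^2L/k$ for all $l>j$ with $l\notin J_j$;
\item[(ii)] with probability at least $1-e^{-ck}$, both $m_j\ge ck$ and $p_jm_j\ge(1+\delta_1)L\hat\sigma_j^2$.
\end{itemize}
Let $(1+\eta)^3=1+\delta_1$. Then the thresholds $\tau_j=(1+\eta)\hat\sigma_j\sqrt{\log n}$ give $\Nerr\to0$.
\end{lemma}
\begin{IEEEproof}
Given $x$, $P_j$ and $a_j$,
\[
 f_j'y=x_j\|P_ja_j\|+\sigma_j\zeta,\qquad \sigma_j^2=1+\sum_{l>j,\ l\notin J_j}b_lp_l,\qquad \zeta\sim\mathcal{CN}(0,1).
\]
By (i) and Bernstein's inequality, $\sigma_j^2\le(1+\eta)\hat\sigma_j^2$ except with probability $e^{-ck/L}$. Given $P_j$, the variable $\|P_ja_j\|^2/p_j$ is a sum of $m_j$ independent unit exponentials. So by (ii), $\|P_ja_j\|\ge(1+\eta)\hat\sigma_j\sqrt L$ except with probability $2e^{-ck}$.

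When both bounds hold, a false alarm requires $|\zeta|^2\ge(1+\eta)\log n$, and a missed detection requires $|\zeta|^2\ge(1+\eta)\log k$. Hence
\[
 \Nerr\le n^{-\eta}+k^{-\eta}+3ne^{-ck/L},
\]
which tends to zero by (\ref{eq:standing}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Take every $J_j$ empty, so that $\hat\sigma_j^2$ agrees with (\ref{eq:profile}). By convexity of $x\mapsto x^L$,
\[
 \frac{L\hat\sigma_j^2}{M-\lambda j}\le p_j\le\frac{L\hat\sigma_{j-1}^2}{M-k}.
\]
Since $\SNR\le n^{C_0}$, we have $M-k=k/((1+\SNR)^{1/L}-1)\ge ck$. As $\hat\sigma_j$ decreases in $j$, condition (i) follows.

Except with probability $e^{-ck}$, at most $\lambda j+\delta k/2$ users before $j$ are active. In that event,
\[
 m_j\ge(1+\delta)M-\lambda j-\delta k/2\ge(1+\delta/2)(M-\lambda j).
\]
So (ii) holds with $\delta_1=\delta/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dense}(a)]
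Let $B=\lfloor\delta k/4\rfloor$. Starting from user $n$ and moving backward, split the users into consecutive blocks of size $B$, numbered $i=0,1,\ldots$. Only the block containing user $1$ may be smaller. There are at most $6/(\delta\lambda)$ blocks.

For $j$ in block $i$, let $J_j$ be the later users of the same block, and put
\[
 p_j=\frac LB(1+\lambda L)^i .
\]
Summing the geometric series gives $\hat\sigma_j^2=(1+\lambda L)^i$ and $1+\lambda\sum_jp_j\le(1+\lambda L)^{6/(\delta\lambda)}$. So (\ref{eq:dense}) implies the power constraint (\ref{eq:snr}).

Condition (i) holds because $p_l\le p_j=L\hat\sigma_j^2/B$ for $l>j$. Except with probability $e^{-ck}$, at most $(1+\delta/4)k$ users are active. In that event $m_j\ge\delta k/2\ge2B$, so (ii) holds with $\delta_1=1$.
\end{IEEEproof}

\end{document}
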